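# One Detector for Every Threshold: Robust Testing with Wasserstein Uncertainty Sets at a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax test between two Wasserstein balls is designed for one significance level, or for one weighting of the two errors. We ask whether a single detector can serve all levels when only its threshold is changed, as Huber's clipped likelihood ratio does for contamination sets. In general it cannot, and we determine the order of the loss. For order-1 balls of radius $\theta$ around samples of diameter $D\ge\theta$, one randomized detector matches the entire minimax error curve of the balls of radius $(1+2\ln(D/\theta))\,\theta$. A factor $(1-o(1))\ln(D/\theta)$ is necessary, even on the real line. For balls of order $p$ the optimal factor is of order $(\ln(D/\theta))^{1/p}$. Deterministic detectors need a factor of order $\sqrt{D/\theta}$ when $p=1$. The randomized detector is obtained from linear programs whose size does not depend on the dimension.

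## 1 Introduction

A detector assigns a score to an observation, and a test compares the score with a threshold. The threshold is often unknown when the detector is built. A reader of a p-value chooses their own level, an operator moves along an ROC curve, and a multiple testing procedure selects its cutoff from the data. For two simple hypotheses this causes no difficulty, since the likelihood ratio is optimal at every threshold. Huber [7] and Huber and Strassen [8] proved that one statistic also suffices for contamination sets and, more generally, for sets described by 2-alternating capacities.

Gao, Xie, Xie and Xu [4] introduced minimax detectors for Wasserstein balls around empirical distributions. Their detector is optimized for one risk, and their experiments then use it over a range of type-I errors. This suggests a question: *how close to minimax can one Wasserstein robust detector be at all thresholds simultaneously?*

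We measure the loss by the factor $\kappa$ by which the radii must be enlarged before the tests designed level by level lose their advantage. The answer has three parts.

- A logarithmic factor always suffices, whatever the dimension, the norm and the sample sizes.
- A logarithmic factor is necessary. For order-1 balls our two bounds differ asymptotically by a factor of two.
- Randomization matters. Without it the optimal factor for order-1 balls is exponentially larger.

The difficulty is that the tests produced by one detector are nested, whereas minimax tests at different levels have different smoothness and can cross. In Section 3 we remove the crossings by isotonic regression across levels, and we bound the resulting loss of smoothness by a maximal inequality (Theorem 1). The lower bound is Theorem 2. Section 4 gives a linear programming formulation (Theorem 3), and Section 5 describes the instance behind the lower bound. The proofs are in Appendix A.

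## 2 Problem Set-up and Related Work

Let $\Omega\subset\mathbb R^d$ carry an arbitrary norm. Fix $p\ge1$, and put $c(x,y)=\|x-y\|^p$ and $C_p=2^{p-1}$. Let $\mathcal W_p$ be the Wasserstein metric of order $p$. The setting of [4] is $p=1$.

Let $Q_1,Q_2$ be the empirical distributions of two samples in $\Omega$. Let $\widehat\Omega$ be the union of their supports, assumed to have at least two points. Write $D$ for its diameter and $\delta$ for the least distance between two of its points. Given radii $\theta_1,\theta_2>0$, put $\theta=\max(\theta_1,\theta_2)$ and
$$\mathcal P_k(\kappa)=\{P\in\mathscr P(\Omega):\mathcal W_p(P,Q_k)\le\kappa\theta_k\},\qquad k=1,2 .$$
Hypothesis $H_k$ states that the law of the observation belongs to $\mathcal P_k(1)$.

A *test* is a Borel function $T:\Omega\to[0,1]$, the probability of accepting $H_2$. Writing $Pf=\int f\,dP$, its worst-case errors are
$$\alpha_\kappa(T)=\sup_{P\in\mathcal P_1(\kappa)}PT,\qquad \beta_\kappa(T)=\sup_{P\in\mathcal P_2(\kappa)}P(1-T).$$
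The *minimax error curve* is
$$\beta^*_\kappa(s)=\inf\{\beta_\kappa(T):\alpha_\kappa(T)\le s\},\qquad 0\le s\le1 .$$

A *detector* is a real-valued Borel function $\phi(\omega,U)$ of the observation and an independent uniform variable $U$ on $(0,1)$. It is *deterministic* if it ignores $U$. At threshold $s\in[-\infty,\infty]$ it gives the test $T_s(\omega)=\Pr\{\phi(\omega,U)\le s\}$. These tests are nondecreasing in $s$.

### 2.1 Related Work

The classical route to a detector that is minimax at every threshold goes through a pair of least favorable distributions [7, 8]; see [2] for a survey. Balls of order $\infty$ are described by 2-alternating capacities, a fact used by Pydi and Jog [10]. For order 1, on a space of diameter $D$, one can enclose the ball in a Prokhorov-type neighborhood, which allows a displacement $h$ and a contamination $\theta/h$. That neighborhood is covered by [8] and lies in the ball of radius $h+\theta D/h$. This argument leads to $\kappa=2\sqrt{D/\theta}$, the best general bound that we can extract from earlier results.

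The closest work is [4] and its sequel by Xie, Gao and Xie [14]. The sequel finds an exactly minimax randomized test for a fixed weighting of the errors and extends it beyond the samples. Zhu et al. [16] show that the order-1 problem on the samples is equivalent to Lipschitz regularization. Our Lemma 1 adapts these ideas, together with Wasserstein duality [3] and McShane's extension formula [9], to nested families. The optimality statements in these papers concern one weighting at a time.

Another line of work obtains asymptotic guarantees without a Huber–Strassen pair. It includes change detection with Wasserstein balls [13, 15] and the recent papers [5, 11]. We have not found an earlier quantitative study of simultaneous minimaxity for balls of finite order.

Our other tools are classical: isotonic regression [1], the $L\log L$ maximal inequality of Hardy and Littlewood [6], and the monotonicity of minimizers on a lattice [12].

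## 3 Universal Detector

**Definition 1** (Universal detector). A detector is *$\kappa$-universal* if
$$\alpha_1(T_s)\le s\quad\text{and}\quad\beta_1(T_s)\le\beta^*_\kappa(s)\qquad\text{for all }s\in[0,1].$$
It is *weakly $\kappa$-universal* if, for all $a,b>0$ and every test $S$, some threshold $s$ satisfies
$$a\,\alpha_1(T_s)+b\,\beta_1(T_s)\le a\,\alpha_\kappa(S)+b\,\beta_\kappa(S).$$

The first property implies the second, by taking $s=\alpha_\kappa(S)$. A $\kappa$-universal detector is a p-value that is valid on the whole null ball. At every level, its worst-case power is at least the minimax power for the enlarged balls.

**Theorem 1** (A logarithmic factor suffices). *Let $\Delta=\max\{1,\min(D/\theta,\,D/\delta)\}$. A $\kappa$-universal detector exists for*
$$\kappa^p=2^{p-1}(1+2p\ln\Delta). \tag{1}$$
*In particular, $\kappa=1+2\ln\Delta$ suffices when $p=1$.*

The proof uses only the triangle inequality, so it applies in any separable metric space. If $p=1$ and the points of $\widehat\Omega$ are equidistant, then $\kappa=1$. This recovers the existence of a simultaneously minimax detector for total variation balls on a finite alphabet.

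**Theorem 2** (A logarithmic factor is necessary). *Fix $p\ge1$ and $\eta>0$. For every sufficiently large $\Lambda$ there are empirical distributions on $\Omega=\mathbb R$ and radii $\theta_1=\theta_2=D/\Lambda$ for which every weakly $\kappa$-universal detector has*
$$\kappa^p\ge(1-\eta)\,2^{1-p}\,p\ln\Lambda .$$

The detectors of [4] are deterministic. The next result gives the price of that restriction.

**Proposition 1** (Deterministic detectors). *Let $p=1$ and $\theta_1=\theta_2=\theta\le D$. A deterministic weakly $\kappa$-universal detector exists for $\kappa=2\sqrt{D/\theta}$. For each integer $n\ge2$ there is an instance on $\mathbb R$ with $D/\theta=n^2$ in which none exists for $\kappa<\frac12\sqrt{D/\theta}$.*

Table 1: Bounds on the worst-case factor $\kappa$ as $\Lambda=D/\theta\to\infty$, for equal radii.

| Order | Detector | Lower bound | Upper bound |
|---|---|---|---|
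| $1$ | randomized | $(1-o(1))\ln\Lambda$ | $1+2\ln\Lambda$ |
| $p$ | randomized | $(2^{1/p-1}-o(1))(p\ln\Lambda)^{1/p}$ | $(2+o(1))(p\ln\Lambda)^{1/p}$ |
| $1$ | deterministic | $\frac12\sqrt\Lambda$ (for $\Lambda=n^2$) | $2\sqrt\Lambda$ |

**Remark 1.** The guarantee extends to sequences of observations. Apply a $\kappa$-universal detector to each observation, with fresh randomization. If the conditional law of an observation given the past lies in $\mathcal P_1(1)$, its score is conditionally stochastically larger than a uniform variable. If that law lies in $\mathcal P_2(1)$, the conditional distribution function of the score is at least $1-\beta^*_\kappa$. Thus two fixed laws on $[0,1]$ bound the errors of rules that are monotone in the scores. We do not claim that such rules are minimax for several observations.

**Where the logarithm comes from.** Take $p=1$. The minimax test for a given weighting minimizes its nominal risk plus a multiple of its Lipschitz constant. List these tests in order of increasing weight on the type-II error, and fix a distribution on the list. At each sample point, replace the sequence of test values by its isotonic regression. The tests become nested, and their average nominal risk does not increase.

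Each new test is a max–min of averages of old tests over intervals of the list. Its Lipschitz constant is therefore bounded by the maximal function of the old constants. Passing to the maximal function multiplies the average by at most a logarithm of the range of those constants. The minimax theorem then turns the bound on average into a bound for every weighting.

## 4 Tractable Reformulation

We represent tests by finitely many numbers. A *certificate* is a triple $z=(u,v,L)$, with $u,v\in[0,1]^{\widehat\Omega}$ and $0\le L\le\delta^{-p}$, such that
$$v(y)-u(x)\le L\,c(x,y)\qquad\text{for all }x,y\in\widehat\Omega. \tag{2}$$
If (2) holds with a larger $L$, it also holds with $L=\delta^{-p}$. The certificates form a polytope $\mathcal Z$. Write $z\preceq z'$ if $u\le u'$ and $v\le v'$, with no condition on $L$ and $L'$. For $\gamma\ge0$ define
$$e_\gamma(z)=\big(e^1_\gamma(z),e^2_\gamma(z)\big)=\big(Q_1u+\gamma\theta_1^pL,\;\;Q_2(1-v)+\gamma\theta_2^pL\big).$$
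Inequalities between pairs are coordinatewise.

**Lemma 1** (Tests and certificates). *Let $\kappa>0$.*

*(i) For every test $T$ there is a certificate $z$ with $e_{\kappa^p}(z)\le(\alpha_\kappa(T),\beta_\kappa(T))$.*

*(ii) If $(z_s)$ is a $\preceq$-nondecreasing family of certificates, then*
$$T_s(\omega)=\sup_{s'\le s}\ \max_{y\in\widehat\Omega}\ \big(v_{s'}(y)-C_pL_{s'}\,c(y,\omega)\big)_+ \tag{3}$$
*is a nondecreasing family of tests, and $(\alpha_\kappa(T_s),\beta_\kappa(T_s))\le e_{C_p\kappa^p}(z_s)$.*

Let
$$\widehat\beta_\kappa(s)=\min\{e^2_{\kappa^p}(z):z\in\mathcal Z,\ e^1_{\kappa^p}(z)\le s\}.$$
This is the value of a linear program, and it is piecewise linear in $s$. By Lemma 1, $\widehat\beta_\kappa\le\beta^*_\kappa$, with equality for $p=1$.

**Theorem 3** (Linear formulation). *Let $0\le s_1<\dots<s_N\le1$. For $\kappa$ as in (1), the linear system*
$$z_j\in\mathcal Z,\qquad z_1\preceq\dots\preceq z_N,\qquad e_{C_p}(z_j)\le\big(s_j,\widehat\beta_\kappa(s_j)\big)\quad(1\le j\le N) \tag{4}$$
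*is feasible. For any $\kappa$, a solution of (4) yields through (3) nested tests $T_j$ with $\alpha_1(T_j)\le s_j$ and $\beta_1(T_j)\le\beta^*_\kappa(s_j)$. If the $s_j$ include $0$, $1$ and the breakpoints of $\widehat\beta_\kappa$, linear interpolation of these tests gives a $\kappa$-universal detector.*

**Complexity.** System (4) has $N(2|\widehat\Omega|+1)$ variables and $O(N|\widehat\Omega|^2)$ constraints. The geometry enters only through pairwise distances. We do not bound the number of breakpoints, but a grid of mesh $1/N$ gives the guarantee at every level after rounding that level down to the grid.

**Choice of $\kappa$.** Formula (1) is a worst-case value. Feasibility of (4) is monotone in $\kappa$, so bisection finds the smallest factor that (4) certifies for a given data set.

## 5 A Hard Instance

We now describe the instance for Theorem 2. Take an integer $q\ge2$, put $m=q^2$ and $H=mq(2q+1)$, and choose $r>0$ with
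$$(2r)^p\le q^{-1}e^{-m/(2q-1)}. \tag{5}$$
In particular $r<1/2$. For $j=1,\dots,m$ we weight the two errors by $a_j=1-j/H$ and $b_j=1+j/H$.

Table 2: The numbers $N_1,N_2$ of sample points at each location, for $i=1,\dots,m$.

| Location | $N_1$ | $N_2$ | $\sigma_j=a_jN_1-b_jN_2$ |
|---|---|---|---|
| $0$ | $0$ | $2qm^2+m$ | negative |
| $x_i=i$ | $q(2H+2i-1)$ | $q(2H-2i+1)$ | $q(4i-4j-2)$ |
| $y_i=i+r$ | $q+1$ | $q$ | $1-j/(mq)$ |

Both samples have size $n=qm(2H+m)+m(q+1)$. We set $\theta_1^p=\theta_2^p=qr^p/n$, which is enough to move $q$ points of each sample across one pair $\{x_i,y_i\}$.

At weighting $j$, the heavy points $x_1,\dots,x_j$ favor $H_2$, while their light neighbors favor $H_1$. After risks are multiplied by $n$, separating one such pair gains about $1$ and exposes the test to a loss of $2q$. That loss is paid once, however many pairs are separated. A test designed only for the last weighting therefore gains by separating all $m$ pairs.

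A nested family cannot do the same. Once it accepts $H_2$ at $y_i$, it must do so at all later weightings. The proof shows that the total separation it can afford grows by a factor of at most $1+1/(2q-1)$ from one weighting to the next.

**Remark 2.** Repeated sample values are inessential. Suppose each point is moved by at most $\eta\theta$. By the triangle inequality, a weakly $\kappa$-universal detector for the new centers and radius $(1+\eta)\theta$ is weakly $(\kappa(1+\eta)+\eta)$-universal for the original problem.

## 6 Conclusion

Wasserstein balls of finite order need not admit a detector that is minimax at every threshold. They always admit one that is minimax up to a factor of order $(\ln(D/\theta))^{1/p}$ in the radius, and this order is optimal. We have not determined the leading constant. For $p=1$ it lies between $1$ and $2$.

## A Proofs

*Proof of Lemma 1.* (i) Restrict both suprema to distributions on $\widehat\Omega$. Linear programming duality gives $\lambda_1,\lambda_2\ge0$ such that
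$$\alpha_\kappa(T)\ge Q_1u+\lambda_1\kappa^p\theta_1^p,\qquad \beta_\kappa(T)\ge Q_2(1-v)+\lambda_2\kappa^p\theta_2^p,$$
where
$$u(x)=\max_{y\in\widehat\Omega}[T(y)-\lambda_1c(x,y)],\qquad v(y)=\min_{x\in\widehat\Omega}[T(x)+\lambda_2c(x,y)].$$
On $\widehat\Omega$ we have $0\le v\le T\le u\le1$. Hence
$$v(y)-u(x)\le T(y)-u(x)\le\lambda_1c(x,y),\qquad v(y)-u(x)\le v(y)-T(x)\le\lambda_2c(x,y).$$
Take $L=\min(\lambda_1,\lambda_2,\delta^{-p})$.

(ii) The function $T_s$ takes values in $[0,1]$, is lower semicontinuous in $\omega$, and is nondecreasing in $s$. For $s'\le s$, the ordering and (2) give
$$v_{s'}(y)-u_s(x)\le\min(L_{s'},L_s)\,c(x,y)\le C_pL_{s'}c(y,\omega)+C_pL_sc(x,\omega).$$
Therefore, for all $x,y\in\widehat\Omega$ and $\omega\in\Omega$,
$$v_s(y)-C_pL_sc(y,\omega)\le T_s(\omega)\le u_s(x)+C_pL_sc(x,\omega).$$
Integrate the upper bound against couplings of $Q_1$ and $P\in\mathcal P_1(\kappa)$, and the lower bound against couplings of $Q_2$ and $P\in\mathcal P_2(\kappa)$. □

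The next lemma collects the classical facts that we need. Fix weights $w_1,\dots,w_N>0$ with sum $1$. For $g\in\mathbb R^N$, let $\operatorname{Av}_{i,l}g$ be the $w$-weighted average of $g_i,\dots,g_l$, and put
$$(\mathcal Ig)_j=\max_{i\le j}\min_{l\ge j}\operatorname{Av}_{i,l}g,\qquad(\mathcal Mg)_j=\max_{i\le j\le l}\operatorname{Av}_{i,l}g .$$
The max–min formula for isotonic regression [1, Chapter 1] states that $\mathcal Ig$ is the projection of $g$, in $\ell^2(w)$, onto the convex cone of nondecreasing sequences.

**Lemma 2.**

*(i) If $h$ is nondecreasing, then $\sum_jw_jh_jg_j\le\sum_jw_jh_j(\mathcal Ig)_j$.*

*(ii) If $g\le g'+K$, then $\mathcal Ig\le\mathcal Ig'+\mathcal MK$.*

*(iii) If $0<K_-\le K_j\le K_+$ for all $j$, then*
$$\sum_jw_j(\mathcal MK)_j\le\Big(1+2\ln\frac{K_+}{K_-}\Big)\sum_jw_jK_j .$$

*Proof.* (i) The residual of a projection onto a convex cone has nonpositive inner product with every element of the cone.

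(ii) For $i\le j\le l$ we have $\operatorname{Av}_{i,l}g\le\operatorname{Av}_{i,l}g'+(\mathcal MK)_j$. Take the max–min.

(iii) Put $\bar K=\sum_jw_jK_j$. The set $\{\mathcal MK>h\}$ is the union of the intervals on which the average of $K$ exceeds $h$. In a minimal subfamily with the same union, no index belongs to three intervals. So the set has weight at most $2\bar K/h$. Integrating over $h$,
$$\sum_jw_j(\mathcal MK)_j\le\bar K+\int_{\bar K}^{K_+}\frac{2\bar K}{h}\,dh .$$
The claim follows because $\bar K\ge K_-$. □

*Proof of Theorem 1.* For $t\in[0,1]$ put $a_t=(1-t)/\theta_1^p$ and $b_t=t/\theta_2^p$, and define
$$f_t(z)=a_tQ_1u+b_tQ_2(1-v),\qquad R(t)=\min_{z\in\mathcal Z}\,[f_t(z)+\kappa^pL].$$
With this normalization, $a_te^1_\gamma(z)+b_te^2_\gamma(z)=f_t(z)+\gamma L$. The constant certificates $\mathbf 0=(0,0,0)$ and $\mathbf 1=(1,1,0)$ have objective values $b_t$ and $a_t$, respectively.

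*Step 1: the range of the constants $L$.* For fixed $z$, the quantity $f_t(z)-b_t$ is nonincreasing in $t$, and $f_t(z)-a_t$ is nondecreasing. Hence $\mathbf 0$ is optimal on an initial interval $I_0$ of $[0,1]$, and $\mathbf 1$ is optimal on a final interval $I_1$. Let $J=[0,1]\setminus(I_0\cup I_1)$. We claim that for $t\in J$ some minimizer satisfies
$$D^{-p}\le L\le\Delta^pD^{-p}. \tag{6}$$

Take any minimizer $z$, and put $u_0=\min u$ and $v_0=\max v$. If $v_0\le u_0$, then $(u_0,u_0,0)$ is also a minimizer. It is a convex combination of $\mathbf 0$ and $\mathbf 1$, which contradicts $t\in J$. So $u_0<v_0$, and we may define
$$u'=\frac{\min(u,v_0)-u_0}{v_0-u_0},\qquad v'=\frac{\max(v,u_0)-u_0}{v_0-u_0},\qquad L'=\min\Big(\frac{L}{v_0-u_0},\delta^{-p}\Big).$$
This is a certificate, because $\max(v(y),u_0)-\min(u(x),v_0)\le(v(y)-u(x))_+$. Moreover,
$$R(t)\ge u_0a_t+(1-v_0)b_t+(v_0-u_0)\,[f_t(z')+\kappa^pL'].$$
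Since $a_t,b_t\ge R(t)$, the certificate $z'$ is a minimizer too. It has $\min u'=0$ and $\max v'=1$, so (2) gives $L'\ge D^{-p}$. Finally, $L'\le\delta^{-p}$, and $\kappa\ge1$ gives $L'\le R(t)\le\min(a_t,b_t)\le\theta^{-p}$. This proves (6).

*Step 2: nesting on average.* Fix $t_1<\dots<t_N$ in $J$ and positive weights $w_j$ with sum $1$. Let $z_j=(u_j,v_j,K_j)$ be a minimizer at $t_j$ satisfying (6). Apply isotonic regression in the index $j$, separately at each $x\in\widehat\Omega$:
$$\bar u_j(x)=(\mathcal I\,u_\cdot(x))_j,\qquad\bar v_j(x)=(\mathcal I\,v_\cdot(x))_j,\qquad\bar L_j=(\mathcal MK)_j .$$
These values lie in the permitted ranges. Lemma 2(ii), applied to $v_\cdot(y)\le u_\cdot(x)+c(x,y)K$, shows that each $\bar z_j=(\bar u_j,\bar v_j,\bar L_j)$ satisfies (2). Also $\bar z_1\preceq\dots\preceq\bar z_N$.

The sequences $(-a_{t_j})$ and $(b_{t_j})$ are increasing, so Lemma 2(i) gives
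$$\sum_jw_jf_{t_j}(\bar z_j)\le\sum_jw_jf_{t_j}(z_j).$$
Lemma 2(iii), (6) and (1) give $C_p\sum_jw_j\bar L_j\le\kappa^p\sum_jw_jK_j$. Adding the two inequalities,
$$\sum_jw_j\,\big[f_{t_j}(\bar z_j)+C_p\bar L_j-R(t_j)\big]\le0. \tag{7}$$

*Step 3: nesting at every weighting.* The nondecreasing $N$-tuples of certificates form a polytope. The left side of (7) is affine in the tuple and in $w$. Its minimum over tuples is nonpositive for positive $w$, and by continuity for every probability vector $w$. The minimax theorem gives one tuple for which all $N$ brackets are nonpositive.

The ordering constraints and the constraints on the brackets are closed, and $\mathcal Z^J$ is compact. So one family indexed by $J$ satisfies all of them. Extend it by $\mathbf 0$ on $I_0$ and by $\mathbf 1$ on $I_1\setminus I_0$. We obtain a nondecreasing family $(z^t)_{t\in[0,1]}$ with
$$a_te^1_{C_p}(z^t)+b_te^2_{C_p}(z^t)\le R(t)\qquad\text{for all }t\in[0,1]. \tag{8}$$

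*Step 4: from weightings to levels.* Let $\mathcal C$ be the closure of $\{z^t\}\cup\{\mathbf 0,\mathbf 1\}$. It is compact, and any two of its elements are comparable. Write $e=e_{C_p}$, and let $Z\subset\mathbb R_+^2$ be the convex hull of $e(\mathcal C)$. The quantity
$$\theta_2^pe^1(z)-\theta_1^pe^2(z)=\theta_2^pQ_1u+\theta_1^pQ_2v-\theta_1^p \tag{9}$$
does not involve $L$. It is monotone for $\preceq$ and takes values in $[-\theta_1^p,\theta_2^p]$.

For $\zeta$ in this interval, let $(A(\zeta),B(\zeta))$ be the coordinatewise smallest point of $Z$ on the line $\theta_2^pA-\theta_1^pB=\zeta$. The functions $A$ and $B$ are convex and lower semicontinuous, hence continuous on the interval. They are nonnegative, and $A(-\theta_1^p)=B(\theta_2^p)=0$. So $A$ is nondecreasing and $B$ is nonincreasing.

Let $F$ be the closed set of $\zeta$ for which $(A(\zeta),B(\zeta))\in e(\mathcal C)$. It contains both endpoints. Every extreme point of $Z$ lies in $e(\mathcal C)$, so $A$ and $B$ are affine on each interval complementary to $F$.

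For $\zeta\in F$ choose $z(\zeta)\in\mathcal C$ with $e(z(\zeta))=(A(\zeta),B(\zeta))$. These choices are nondecreasing in $\zeta$, by comparability and the monotonicity of (9). Interpolate linearly across the complementary intervals. Then $z(\zeta)$ is nondecreasing, and $e(z(\zeta))=(A(\zeta),B(\zeta))$ for every $\zeta$.

Put $\zeta_s=\max\{\zeta:A(\zeta)\le s\}$ and $z_s=z(\zeta_s)$. Let $\pi=e_{\kappa^p}(z)$, where $z$ attains $\widehat\beta_\kappa(s)$. Then $a_t\pi^1+b_t\pi^2\ge R(t)$ for all $t$. The vectors $(a_t,b_t)$ cover all directions in $\mathbb R^2_+$, so (8) and the separation theorem give $\pi\in Z+\mathbb R_+^2$. Thus $\pi\ge(A(\zeta),B(\zeta))$ for some $\zeta$, and $\pi^1\le s$ forces $\zeta\le\zeta_s$. We conclude that the nondecreasing family $(z_s)$ satisfies
$$e_{C_p}(z_s)\le\big(s,\widehat\beta_\kappa(s)\big)\le\big(s,\beta^*_\kappa(s)\big)\qquad\text{for all }s\in[0,1]. \tag{10}$$

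*Step 5: the detector.* Lemma 1(ii), applied to the original radii, turns (10) into nested tests with $\alpha_1(T_s)\le s$ and $\beta_1(T_s)\le\beta^*_\kappa(s)$. Replace $T_1$ by the constant $1$, and replace $T_s$ by $\inf_{s'>s}T_{s'}$ for $s<1$. Both bounds persist, and the family becomes right-continuous. It is then the family of threshold tests of
$$\phi(\omega,U)=\min\{s\in[0,1]:T_s(\omega)\ge U\}. \qquad\square$$

*Proof of Theorem 2.* Use the instance of Section 5, and suppose that a weakly $\kappa$-universal detector exists. Put $\gamma=C_p\kappa^p$, and define
$$\langle\sigma_j,T\rangle=\sum_{\omega\in\widehat\Omega}\sigma_j(\omega)T(\omega),\qquad\rho_j(T)=n\,[a_j\alpha_1(T)+b_j\beta_1(T)-b_j].$$

*Step 1: upper bounds on the risks.* Let $S_j$ be the indicator of $\{\omega\in\widehat\Omega:\omega<j+1\}$, so that $S_m=1$. Let $S'$ be the indicator of $\{0,x_1,\dots,x_m\}$. Since $r<1/2$, both $(S_j,S_j,2^p)$ and $(S',S',r^{-p})$ are certificates.

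Lemma 1(ii) turns each of these $m+1$ certificates into a test. Apply weak universality to them, with weights $(a_j,b_j)$ for $S_j$ and $(a_m,b_m)$ for $S'$. This gives a finite chain of threshold tests. Let $T_j$ be the smallest minimizer of $\rho_j$ in the chain. Since $a_j+b_j=2$ and $n\theta^p=qr^p$,
$$\rho_j(T_j)\le\langle\sigma_j,S_j\rangle+\varepsilon,\qquad\text{where }\varepsilon=2\gamma q(2r)^p, \tag{11}$$
$$\rho_m(T_m)\le\langle\sigma_m,1\rangle-m(1-1/q)+2\gamma q. \tag{12}$$

Along the chain, $\alpha_1$ is nondecreasing and $\beta_1$ is nonincreasing. If a larger test is strictly better than a smaller one at weighting $j$, it is therefore strictly better at every later weighting. Hence $T_1\le\dots\le T_m$.

*Step 2: a growth bound.* Put $g_i=1-T_i(y_i)$. By nesting, $1-T_j(y_i)\le g_i$ for $i\le j$. By Table 2, the only terms of $\langle\sigma_j,T_j-S_j\rangle$ that can be negative are those at $y_1,\dots,y_j$. Also $0<\sigma_j(y_i)\le1$ and $\sigma_j(x_j)=-2q$. Thus
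$$\langle\sigma_j,T_j-S_j\rangle\ge2q\,(1-T_j(x_j))-\sum_{i\le j}g_i. \tag{13}$$

Move $q$ points of the first sample from $y_j$ to $x_j$, and move $q$ points of the second from $x_j$ to $y_j$. The resulting laws lie in $\mathcal P_1(1)$ and $\mathcal P_2(1)$. Hence
$$\rho_j(T_j)\ge\langle\sigma_j,T_j\rangle+2q\,(T_j(x_j)-T_j(y_j)).$$
Combining this with (11) and (13) gives
$$2q\,g_j\le G_j,\qquad\text{where }G_j=\varepsilon+\sum_{i\le j}g_i .$$
Since $g_j=G_j-G_{j-1}$, we get $G_j\le(1+\frac1{2q-1})G_{j-1}$. By (5),
$$G_m\le\varepsilon\,e^{m/(2q-1)}\le2\gamma .$$

*Step 3: conclusion.* By (13),
$$\rho_m(T_m)\ge\langle\sigma_m,T_m\rangle\ge\langle\sigma_m,1\rangle-2\gamma .$$
Comparing with (12) and using $m=q^2$,
$$2^{p-1}\kappa^p=\gamma\ge\frac{q(q-1)}{2(q+1)} .$$

The ratio $D/\theta$ equals $(m+r)(n/q)^{1/p}/r$. As $r$ ranges over the values allowed by (5), this ratio covers a half-line $[\Lambda_q,\infty)$. Since $m$ and $n$ are polynomial in $q$, we have $p\ln\Lambda_q=q/2+O(\ln q)$. Given a large $\Lambda$, take the largest $q$ with $\Lambda_q\le\Lambda$, and choose $r$ so that $D/\theta=\Lambda$. Then $p\ln\Lambda=q/2+O(\ln q)$, and the theorem follows. □

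*Proof of Theorem 3.* Feasibility follows from (10). The error bounds follow from Lemma 1(ii) and $\widehat\beta_\kappa\le\beta^*_\kappa$. For the last assertion, $\alpha_1$ and $\beta_1$ are convex in the test, and $\widehat\beta_\kappa$ is affine between consecutive $s_j$. The interpolated tests are therefore nested and satisfy the bounds at every level. Step 5 of the proof of Theorem 1 turns them into a detector. □

*Proof of Proposition 1.* *Upper bound.* Use $f_t$, $R$ and $J$ from the proof of Theorem 1, now with $\kappa=2\sqrt{D/\theta}$. Step 1 of that proof needs only $\kappa\ge1$. The thresholds $\pm\infty$ handle $t\notin J$.

Put $h=\sqrt{\theta D}$. Let $\mathcal L$ be the finite lattice of pairs $(u,v)$ of $\{0,1\}$-valued functions on $\widehat\Omega$ such that $v(y)\le u(x)$ whenever $\|x-y\|\le2h$. To such a pair associate the deterministic test $T$ that accepts $H_2$ within distance $h$ of $\{v=1\}$. Mass must travel farther than $h$ to reach this region from $\{u=0\}$, or to leave it from $\{v=1\}$. By Markov's inequality and $a_t+b_t=1/\theta$,
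$$a_t\alpha_1(T)+b_t\beta_1(T)\le f_t(u,v)+1/h .$$

For $t\in J$, take a minimizer $(u,v,L)$ for $R(t)$ with $L\ge1/D$, and let $\xi$ be uniform on $(0,1)$. The pair of indicators of $\{u+Lh>\xi\}$ and $\{v-Lh>\xi\}$ belongs to $\mathcal L$. Its expected value of $f_t$ is at most $f_t(u,v)+Lh/\theta$. Hence
$$\min_{\mathcal L}f_t+1/h\le f_t(u,v)+L\,(h/\theta+D/h)=R(t).$$
By Lemma 1(i), $R(t)\le a_t\alpha_\kappa(S)+b_t\beta_\kappa(S)$ for every test $S$.

It remains to nest the minimizers. Since $f_t$ is modular, it has a smallest minimizer on $\mathcal L$. Let $z$ and $z'$ be the smallest minimizers at $t<t'$. Then
$$f_t(z)-f_t(z\wedge z')=f_t(z\vee z')-f_t(z')\ge f_{t'}(z\vee z')-f_{t'}(z')\ge0,$$
so $z\le z'$. The associated acceptance regions form a finite chain, and so they are sublevel sets of one deterministic detector.

*Lower bound.* Let $Q_1$ be uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$, let $Q_2$ be uniform on $\{\frac1n,\dots,1\}$, and let $\theta=n^{-2}$. The nominal sum of errors of a test $T$ is $1-(T(1)-T(0))/n$.

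For a deterministic test, this sum is below $1$ only if $T(0)=0$ and $T(1)=1$. In that case $T(i/n)=0$ and $T((i+1)/n)=1$ for some $i$. Moving the atom of $Q_1$ from $i/n$ to $(i+1)/n$ costs $\theta$ and adds $1/n$ to the type-I error. So every deterministic test has $\alpha_1+\beta_1\ge1$.

The $1$-Lipschitz test $S(\omega)=\min(1,\omega_+)$ has $\alpha_\kappa(S)+\beta_\kappa(S)\le1-1/n+2\kappa/n^2$. This is below $1$ when $\kappa<n/2$. □
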